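# Server Optimizers in Federated Learning: Exact Minimax Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2021) analyzed FedOpt as a stochastic fixed-point iteration whose client operators are contractive in expectation and have bounded variance. We determine the best mean-square error achievable under these assumptions. The answer is an equality, with no unspecified constants, for every number of rounds and all values of the problem parameters. It is attained by plain server descent with an explicit learning rate. The matching lower bound holds in high dimension against every server optimizer, including randomized and nonlinear ones with unlimited memory. It exceeds the sum of the usual optimization and statistical terms by an unbounded factor, because the rounds needed to forget the initial point and the rounds needed to average the noise add up. We also show that addressing clients individually saves at most an explicit constant number of rounds, and none when the clients are balanced. Finally, we find the exact trade-off between communication rounds and total batch size.

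## 1 Introduction

In federated learning, a server trains a model by repeatedly broadcasting it to clients and combining the results of their local training [2]. The FedOpt framework [3] separates this procedure into a client optimizer and a server optimizer. The latter sees only the weighted average of the local changes, and may process it with momentum, preconditioning or any other rule.

Wang et al. [1] gave an analysis that covers many client optimizers at once. They represent a round of local training by a random operator, assumed to have a contractive mean and bounded variance. Their main theorem bounds the mean-square distance to the fixed point of the averaged operator by a geometric term plus a term of order $1/T$. It concerns server gradient descent and comes without a lower bound. They also suggest that other server optimizers can converge faster.

This paper answers the resulting question: *What is the smallest error that any server optimizer can guarantee after $T$ rounds under these assumptions?* Our contributions are the following.

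1. We compute the dimension-free minimax error exactly (Theorem 1). A single learning-rate schedule attains it at all horizons. The schedule is classical in form. The new result is that no other algorithm improves on it, even by a constant factor.

2. We deduce the exact round complexity, and show that the minimax error is not within any constant factor of the sum of the usual optimization and statistical terms (Corollary 1). This also settles a discrepancy between the statement and the proof of the main theorem of [1].

3. We treat two stronger servers. One sends a different model to each client and reads every reply (Theorem 2). The other divides a sampling budget among the rounds (Theorem 3).

**Related Works.** Fixed-point descriptions of federated methods also appear in [6, 7]. Choosing each step of a stochastic approximation to minimize a one-step mean-square bound goes back to Dvoretzky [4]. The proof in [1] uses a constant-then-decreasing schedule of Stich [5].

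For noiseless oracles, exact complexity results are known for fixed-point residuals [8] and for smooth strongly convex minimization [9]. For noisy contractions, Shehu [10] determines the order of the statistical cost and attains it with geometrically growing batches. Novoselov et al. [11] prove lower bounds for federated strongly monotone problems, with unspecified constants in the exponent. Grimmer and Shen [12] and Bai and Zhou [13] give exact analyses of stochastic gradient descent, where optimality is measured among stepsize schedules. To our knowledge, the exact finite-horizon minimax error of a noisy contraction over all algorithms was not known.

## 2 Preliminaries

**The Operator Setup.** There are $M$ clients with weights $w_i>0$ that sum to one. Given $x\in\mathbb R^d$, client $i$ trains locally and returns a random vector $\mathcal A_i(x)$. As in the proof in [1], the randomness is independent across clients and rounds. We impose the two operator inequalities on which that proof rests. The number of local steps is fixed and is omitted from the notation.

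**Assumption 1 (Contraction).** For some $h_i\in(0,1)$ and all $x,y$,
$$\|\mathbb E\mathcal A_i(x)-\mathbb E\mathcal A_i(y)\|^2\le h_i\|x-y\|^2 .$$

**Assumption 2 (Variance).** For some $\sigma_i>0$ and all $x$,
$$\mathbb E\|\mathcal A_i(x)-\mathbb E\mathcal A_i(x)\|^2\le\sigma_i^2 .$$

In the notation of [1], $\sigma_i^2=q_i\sigma^2$. We write
$$
\mathcal A=\sum_i w_i\mathcal A_i,\qquad \rho_i=\sqrt{h_i},\qquad \rho=\sum_iw_i\rho_i,\qquad \delta=1-\rho,\qquad v=\sum_iw_i^2\sigma_i^2 .
$$
The operator $\mathcal A$ has variance at most $v$. Its mean is $\rho$-Lipschitz and therefore has a unique fixed point $\tilde x$. We translate the initial model to $x^{(0)}=0$ and fix $D>0$. An *instance* is a tuple $(\mathcal A_i)$ that satisfies both assumptions and has $\|\tilde x\|\le D$.

**General Server Optimizers.** We restrict only the information available to the server.

**Definition 1 (Server).** In each round $t=0,\dots,T-1$, a server broadcasts a point $x^{(t)}$ and observes $\mathcal A(x^{(t)})$. It then outputs a point $\hat x$. Each of these points may be any measurable function of the earlier observations and a random seed. The server knows $d,T,D$ and all $w_i,h_i,\sigma_i$. The minimax error is
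$$
\mathfrak R_T=\sup_{d}\ \inf_{\text{servers}}\ \sup_{\text{instances in }\mathbb R^d}\ \mathbb E\|\hat x-\tilde x\|^2 .
$$

This definition includes server momentum, Adam, iterate averaging and quasi-Newton methods.

**The Known Guarantee.** Let $H=\sum_iw_ih_i$, so that $H\ge\rho^2$. Theorem 1 of [1] states that, for a constant $c$,
$$
\mathbb E\|x^{(T)}-\tilde x\|^2\le c\left(\frac{H^{T}D^2}{1-H}+\frac{v}{T(1-H)^2}\right). \tag{1}
$$
The proof given there obtains (1) with $H^{T/2}$ in place of $H^T$. Like [1], we measure the distance to $\tilde x$, which may differ from the minimizer of the training objective.

## 3 How to Choose the Server Learning Rate

**Challenge: Contraction Versus Noise.** Plain server descent is the iteration
$$
x^{(t+1)}=(1-\alpha_t)x^{(t)}+\alpha_t\mathcal A(x^{(t)}). \tag{2}
$$
Let $\alpha_t\in[0,1]$. The conditional mean of $x^{(t+1)}-\tilde x$ has norm at most $(1-\alpha_t\delta)\|x^{(t)}-\tilde x\|$, and its conditional variance is at most $\alpha_t^2v$. Hence
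$$
\mathbb E\|x^{(t+1)}-\tilde x\|^2\le(1-\alpha_t\delta)^2\,\mathbb E\|x^{(t)}-\tilde x\|^2+\alpha_t^2v. \tag{3}
$$

**The Greedy Schedule.** Following Dvoretzky's principle [4], we minimize (3) in each round. Set $R_0=D^2$ and
$$
\alpha_t=\min\Big\{1,\frac{\delta R_t}{\delta^2R_t+v}\Big\},\qquad R_{t+1}=(1-\alpha_t\delta)^2R_t+\alpha_t^2v. \tag{4}
$$
If $\rho\delta R_t>v$, then $\alpha_t=1$ and $R_{t+1}=\rho^2R_t+v$. Otherwise $1/R_{t+1}=1/R_t+\delta^2/v$. Since $v/(1-\rho^2)<v/(\rho\delta)$, the sequence decreases, and the switching time
$$k_*=\min\{t\ge0:\rho\delta R_t\le v\}$$
is finite. In closed form,
$$
R_T=\begin{cases}\rho^{2T}D^2+v\,\dfrac{1-\rho^{2T}}{1-\rho^2},&T\le k_*,\\[3mm]
\Big(\dfrac1{R_{k_*}}+\dfrac{(T-k_*)\delta^2}{v}\Big)^{-1},&T\ge k_*.\end{cases} \tag{5}
$$
We will also use that
$$
R_t=\rho^2R_{t-1}+v\ge \rho v/\delta+v=v/\delta\qquad\text{for }1\le t\le k_*. \tag{6}
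$$

## 4 Effects of Server Optimizers on Convergence

Iteration (2) stores only the current model, and the schedule (4) looks only one round ahead. Our main theorem shows that neither restriction costs anything in the worst case.

**Theorem 1 (Exact Minimax Error of FedOpt).** Let $M$, $w_i$, $h_i$, $\sigma_i$ and $D$ be arbitrary, and let $T\ge0$.

(i) On every instance, in every dimension, iteration (2) with the schedule (4) satisfies $\mathbb E\|x^{(T)}-\tilde x\|^2\le R_T$.

(ii) For every $\varepsilon>0$ and all sufficiently large $d$, every server has an instance in $\mathbb R^d$ on which $\mathbb E\|\hat x-\tilde x\|^2\ge R_T-\varepsilon$. The noise in this instance can be taken additive, isotropic and Gaussian.

Consequently,
$$\mathfrak R_T=R_T .$$

The proof is in Appendices A–C.

**Server Optimizers Cannot Improve the Worst Case.** Every dimension-free guarantee that follows from Assumptions 1 and 2 is at least $R_T$, whichever server optimizer it concerns. A proof of a benefit from server momentum or adaptivity must therefore use further structure. The clients influence the answer only through the two numbers $\rho$ and $v$. In particular, the relevant contraction factor is $(\sum_iw_i\sqrt{h_i})^2$, which is smaller than $H$ unless all $h_i$ are equal.

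**Optimization and Estimation Costs Add Up.** One might hope that the observations made while approaching $\tilde x$ could later be reused for averaging. The error would then be of order $\rho^{2T}D^2+v/(\delta^2T)$. This is impossible.

**Corollary 1.**

(a) For $0<\varepsilon<R_{k_*}$, the least $T$ with $\mathfrak R_T\le\varepsilon$ is
$$
k_*+\Big\lceil\frac{v}{\delta^2}\Big(\frac1\varepsilon-\frac1{R_{k_*}}\Big)\Big\rceil .
$$

(b) For any fixed client parameters,
$$
\sup_{D>0,\ T\ge1}\ \frac{\mathfrak R_T}{\rho^{2T}D^2+v/(\delta^2T)}=\infty .
$$

When all $h_i$ are equal, $H=\rho^2$. Part (b) then shows that no server satisfies (1) in all dimensions with $c$ independent of $D$. The statement in [1] should thus be read with the exponent $T/2$ that its proof provides.

**Idea of the Lower Bound.** For the affine map $x\mapsto\rho x+\delta\tilde x$, every round yields a noisy copy of $\delta\tilde x$. This accounts for the increment $\delta^2/v$ in (5). The difficulty is to withhold most of this signal during the first $k_*$ rounds, at every point the server can reach, without increasing the Lipschitz constant.

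We do so by composing one-dimensional folds, each with slopes $\pm1$. At most one further fold becomes active in each round. The fold directions are chosen so that the signal along one distinguished direction grows by a factor $1/\rho$ per round. An exact Gaussian posterior computation then yields (5).

**Connections with Previous Lower Bounds.** The bound for arbitrary algorithms in [10] captures the statistical term up to a constant. The strongly monotone bound in [11] is the maximum of a geometric term and a statistical term. By Corollary 1(b), even the sharp terms $\rho^{2T}D^2$ and $v/(\delta^2T)$, combined in this way, miss $\mathfrak R_T$ by an unbounded factor.

Our proof borrows several tools. Hiding a chain of directions by a random embedding is standard [14, 15]. Specifying a tight instance through orthogonality relations follows the noiseless work [8, 9]. The use of a Gaussian prior to obtain sharp constants on a high-dimensional ball is due to Pinsker [16], and conditioning a Gaussian matrix on adaptive queries appears in [17, 18]. The new ingredients are the folded operator and the geometry that keeps it tight under noise (Lemmas 1 and 2).

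## 5 Servers with Additional Control

**Client-Level Access.** A *client-level server* may send a different point to each client in every round, and it observes all $M$ replies separately. Let $\mathfrak R_T^{\rm cl}$ be its minimax error. Define
$$
\pi_i=\frac{w_i\rho_i}{\rho},\qquad \chi_i=\frac{w_i^2\sigma_i^2/v}{\pi_i},\qquad \chi=\max_i\chi_i .
$$
Thus $\chi_i$ compares client $i$'s share of the variance with its share of the contraction factor. Since $\sum_i\pi_i=\sum_i\pi_i\chi_i=1$, we have $\chi\ge1$. We call the clients *balanced* if $\chi=1$, or equivalently if all $\chi_i=1$. This holds, for example, when $w_i,h_i,\sigma_i$ do not depend on $i$. The operators themselves may still differ.

**Theorem 2 (Value of Client-Level Access).** For balanced clients, $\mathfrak R_T^{\rm cl}=R_T$. In general,
$$
R_{T+L}\le\mathfrak R^{\rm cl}_T\le R_T,\qquad L=\left\lceil\frac{\ln\big(\chi^2(1+\rho)/\rho\big)}{2\ln(1/\rho)}\right\rceil .
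$$

Revealing only the weighted sum, as secure aggregation does, therefore costs at most $L$ rounds in the worst case. This number does not depend on $D$, on the target accuracy, or on the overall scale of the noise.

**Variable Batch Sizes.** Now let the server of Definition 1 also choose a real batch size $n_t>0$ in each round. The choice may be adaptive, subject to $\sum_{t<T}n_t\le n$. In round $t$, client $i$ keeps the same mean operator and has variance at most $\sigma_i^2/n_t$. For integer $n_t$, this is achieved by averaging $n_t$ independent local runs. Let $\mathfrak R_{T,n}$ be the minimax error.

**Theorem 3 (Exact Trade-off Between Rounds and Samples).** For all $T\ge1$ and $n>0$,
$$
\mathfrak R_{T,n}=(1-\lambda)^2D^2+\frac{\lambda^2v}{n\delta^2},\qquad 
\lambda=\min\Big\{1-\rho^T,\ \frac{n\delta^2D^2}{v+n\delta^2D^2}\Big\}.
$$
With $r=(1-\lambda)^{1/T}$, this value is attained by (2) with $\alpha_t=(1-r)/\delta$ and $n_t=n(1-r)r^{T-1-t}/\lambda$.

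The best error with unlimited communication is thus $(D^{-2}+n\delta^2/v)^{-1}$, and it is reached if and only if $\rho^{-T}\ge1+n\delta^2D^2/v$. With fewer rounds, the batches grow by the factor $1/\rho$. This is the growth rate used in [10], which is therefore exactly optimal in that regime. If batch sizes must be integers, the lower bound still holds, and rounding up attains the stated error with at most $T$ extra runs per client.

## 6 Conclusions

We have replaced the convergence bound of [1] by the exact minimax error under the same operator assumptions, and extended the analysis to two stronger servers.

The lower bounds concern the whole class defined by Assumptions 1 and 2, in high dimension. We do not claim that the hard operators arise from a particular client optimizer, and smaller classes or small dimensions may allow better rates. The exact value of $\mathfrak R_T^{\rm cl}$ for unbalanced clients remains open.

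## References

[1] J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, G. Joshi. Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305, 2021.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] S. Reddi, Z. Charles, M. Zaheer, Z. Garrett, K. Rush, J. Konečný, S. Kumar, H. B. McMahan. Adaptive federated optimization. ICLR, 2021.

[4] A. Dvoretzky. On stochastic approximation. Proc. Third Berkeley Symposium on Mathematical Statistics and Probability, vol. I, 39–55, 1956.

[5] S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

[6] G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat, P. Richtárik. From local SGD to local fixed-point methods for federated learning. ICML, 2020.

[7] R. Pathak, M. J. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. NeurIPS, 2020.

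[8] J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. ICML, 2022.

[9] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. Journal of Complexity, 2022.

[10] Y. Shehu. Adaptivity, anchoring, and the exact oracle complexity of stochastic fixed-point iterations. arXiv:2610.00295, 2026.

[11] K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641, 2026.

[12] B. Grimmer, Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

[13] L. Bai, B. Zhou. Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization. arXiv:2608.15035, 2026.

[14] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

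[15] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[16] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. Problems of Information Transmission, 1980.

[17] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[18] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

## Appendix A. Construction of the Hard Operators

### A.1 Ladders

For vectors $c_0,\dots,c_k\in\mathbb R^m$, write $b_j=c_j-c_{j-1}$ and $C_t=\operatorname{span}(c_0,\dots,c_{t-1})$, with $C_0=\{0\}$.

**Definition 2 (Ladder).** A tuple $(\theta;c_0,\dots,c_k)$ of vectors in $\mathbb R^m$ is a *ladder* if

- **(L1)** $b_j\perp C_{j-1}$ for $1\le j\le k$, and
- **(L2)** $\|\rho\theta+c_k-c_j\|$ is nondecreasing in $j\in\{0,\dots,k\}$.

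For $k=0$ both conditions are vacuous. For $0\le t\le k$, put
$$Z_t=\Big\{c_0+\sum_{j=1}^t\tau_jb_j:\ \tau_j\in[0,1]\Big\}.$$
Note that $Z_t\subseteq C_{t+1}$.

### A.2 Two Geometric Lemmas

The first lemma turns a ladder into a contraction.

**Lemma 1 (Folding).** For every ladder and every $\eta>0$, there is a map $\phi:\mathbb R^m\to Z_k$ such that

(a) $a\mapsto\rho a+\phi(a)$ is $\rho$-Lipschitz;

(b) if $t<k$ and $\operatorname{dist}(a,C_t)\le\eta$, then $\phi(a)\in Z_t$;

(c) $\|\phi(\theta)-c_k\|\le2k\eta$.

*Proof.* If $b_j=0$, let $\Phi_j$ be the identity. Otherwise put $\hat b_j=b_j/\|b_j\|$ and
$$
\Phi_j(\zeta)=\zeta+\operatorname{clip}_{[0,\|b_j\|]}\big(-2\langle\hat b_j,\zeta\rangle-2\eta\big)\,\hat b_j ,
$$
where clip denotes projection onto the indicated interval. This map leaves the component orthogonal to $b_j$ unchanged. On the coordinate $\langle\hat b_j,\zeta\rangle$ it acts by a continuous piecewise linear function with slopes $\pm1$. It is therefore nonexpansive. Define
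$$
\phi(a)=c_0+\Phi_1\circ\cdots\circ\Phi_k(\rho a)-\rho a .
$$
Then (a) holds. Each $\Phi_j$ adds a vector in $[0,1]b_j$, so $\phi$ takes values in $Z_k$.

For (b), let $j>t$ with $b_j\neq0$. By (L1), $b_j\perp C_t$, so $|\langle\hat b_j,\rho a\rangle|\le\eta$ and $\Phi_j(\rho a)=\rho a$. The maps with $j>t$ are applied first. Hence only $\Phi_t,\dots,\Phi_1$ move the point, and $\phi(a)\in Z_t$.

For (c), let $\zeta_j=\rho\theta+c_k-c_j$, so that $\zeta_k=\rho\theta$ and $\zeta_{j-1}=\zeta_j+b_j$. Condition (L2) says that $\|\zeta_j+b_j\|^2\le\|\zeta_j\|^2$. If $b_j\ne0$, this is equivalent to $-2\langle\hat b_j,\zeta_j\rangle\ge\|b_j\|$. Thus $\|\Phi_j(\zeta_j)-\zeta_{j-1}\|\le2\eta$ for every $j$. By nonexpansiveness,
$$\|\Phi_1\circ\cdots\circ\Phi_k(\zeta_k)-\zeta_0\|\le2k\eta .$$
Since $c_0+\zeta_0-\rho\theta=c_k$, this proves (c). ∎

The second lemma supplies a ladder matched to the error recursion, together with a distinguished vector $p$.

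**Lemma 2 (Tight Ladders).** Let $k\ge0$, and let $v_0,\dots,v_{k-1}\ge0$ satisfy $v_{j+1}\ge\rho v_j$. Define $S_0=D^2$ and $S_{j+1}=\rho^2S_j+v_j$. Suppose that
$$\kappa_j:=\rho\delta S_j-v_j\ge0\qquad\text{for all }j<k .$$
Then there are a ladder in $\mathbb R^{k+1}$ and a vector $p$ such that
$$
\|\theta\|=D,\qquad c_k=\delta\theta,\qquad\|\theta-c_j\|=\rho D\quad(j\le k), \tag{7}
$$
$$
\|p\|=\rho^kD,\qquad\langle p,\theta\rangle=S_k,\qquad\langle p,c_j\rangle=\rho^{k-1-j}v_j\quad(j<k). \tag{8}
$$
Moreover, $0\le\langle p,c_0\rangle\le\dots\le\langle p,c_k\rangle$.

*Proof.* For $k=0$, take $p=\theta=D\in\mathbb R$ and $c_0=\delta D$. Now let $k\ge1$.

*Step 1: a Gram matrix.* We claim that there are $\theta,u_0,\dots,u_{k-1}\in\mathbb R^{k+1}$ with
$$
\|\theta\|^2=D^2,\qquad\langle\theta,u_j\rangle=\kappa_j,\qquad\|u_j\|^2=2\rho\kappa_j,\qquad\langle u_l,u_j\rangle=-\delta\kappa_j\quad(l<j). \tag{9}
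$$
It suffices to show that the prescribed matrix is positive semidefinite. Evaluate its quadratic form at $(s_0,\lambda_0,\dots,\lambda_{k-1})$, and put $s_{j+1}=s_j-\delta\lambda_j$. The value is
$$
\mathcal Q=D^2s_0^2+2\sum_{j<k}\kappa_j\lambda_j(s_j+\rho\lambda_j).
$$
Expanding, with $\rho+\delta=1$, gives the identity
$$
2\rho\delta\,\lambda(s+\rho\lambda)=(1-\rho^2)(s+\rho\lambda)^2+\rho^2(s-\delta\lambda)^2-s^2 .
$$
We apply it to each summand and drop the first square. Since $\rho\delta D^2-\kappa_0=v_0$ and $\rho^2\kappa_{j-1}-\kappa_j=v_j-\rho v_{j-1}$, we obtain
$$
\begin{aligned}
\rho\delta\,\mathcal Q&\ge\rho\delta D^2s_0^2+\sum_{j<k}\kappa_j(\rho^2s_{j+1}^2-s_j^2)\\
&=v_0s_0^2+\sum_{j=1}^{k-1}(v_j-\rho v_{j-1})s_j^2+\rho^2\kappa_{k-1}s_k^2\ \ge\ 0 .
\end{aligned}
$$

*Step 2: the ladder.* Set $u_k=0$ and $c_j=\delta\theta+u_j$. By (9), $\langle u_j,c_l\rangle=0$ for $l<j$, so $u_j\perp C_j$. Hence $b_j=u_j-u_{j-1}\perp C_{j-1}$, which is (L1). Also by (9),
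$$\|\theta-c_j\|^2=\|\rho\theta-u_j\|^2=\rho^2D^2 .$$
This gives (7). Since $\rho\theta+c_k=\theta$, it also gives (L2).

*Step 3: the vector $p$.* Let $p_0=\theta$, $p_{j+1}=\rho p_j-u_j$ and $p=p_k$. Then $\theta-p_{j+1}=\rho(\theta-p_j)+c_j$, so $\theta-p_j\in C_j$ by induction. Therefore $\langle p_j,u_j\rangle=\langle\theta,u_j\rangle=\kappa_j$. A second induction, starting from $\langle p_0,\theta\rangle=S_0$, gives
$$
\begin{aligned}
\|p_{j+1}\|^2&=\rho^2\|p_j\|^2-2\rho\kappa_j+2\rho\kappa_j=\rho^2\|p_j\|^2,\\
\langle p_{j+1},\theta\rangle&=\rho S_j-\kappa_j=S_{j+1},\\
\langle p_{j+1},c_j\rangle&=\delta S_{j+1}-\rho\kappa_j=v_j .
\end{aligned}
$$
For $l>j$ we have $u_l\perp c_j$, and so $\langle p_{l+1},c_j\rangle=\rho\langle p_l,c_j\rangle$. This proves (8).

Finally, the numbers $\rho^{k-1-j}v_j$ are nonnegative and nondecreasing, because $v_{j+1}\ge\rho v_j$. The last inequality in the chain follows from $\langle p,c_k\rangle=\delta S_k=v_{k-1}+\rho\kappa_{k-1}\ge v_{k-1}$. ∎

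## Appendix B. From Ladders to Lower Bounds

### B.1 Main Result

One query model covers all three kinds of server. Let $G_1,\dots,G_M$ be maps of $\mathbb R^d$. A *query* is a triple $(i,x,\omega)$, where $\omega>0$ is its *precision*. Its answer is $G_i(x)$ plus fresh noise with law $\mathcal N(0,I/(d\omega))$.

A *procedure* makes a fixed number of queries in each of $T$ rounds, $N$ in total, and then outputs $\hat x$. The queries of a round are measurable functions of a random seed and the answers from earlier rounds. We write $i_\ell$, $\omega_\ell$ and $t_\ell\in\{0,\dots,T-1\}$ for the index, precision and round of the $\ell$-th query.

Call $(G_i)$ *admissible* if every $G_i$ is $\rho$-Lipschitz and the fixed point $\tilde x$ of $\sum_i\pi_iG_i$ has norm at most $D$. An admissible tuple defines an instance with the same fixed point:
$$
\mathcal A_i(x)=\frac{\rho_i}{\rho}G_i(x)+\xi_i,\qquad\xi_i\sim\mathcal N(0,\sigma_i^2I/d). \tag{10}
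$$

**Proposition 1.** Let $0\le k\le T$. For each client $i$, let $(\theta;c^i_0,\dots,c^i_k)$ be a ladder in $\mathbb R^m$, where only the last vector $c_k^i$ may depend on $i$. Suppose that $\|\theta\|\le D$ and $\sum_i\pi_ic^i_k=\delta\theta$. Let $z\in\mathbb R^m$ satisfy
$$
\langle z,\theta\rangle=1,\qquad0\le\langle z,c^i_0\rangle\le\dots\le\langle z,c^i_k\rangle\quad\text{for all }i. \tag{11}
$$
Fix $N$, $\Gamma\ge0$ and $\varepsilon>0$. For all sufficiently large $d$, every procedure that always obeys
$$
\sum_{\ell=1}^N\omega_\ell\,\big\langle z,c^{\,i_\ell}_{\min(t_\ell,k)}\big\rangle^2\le\Gamma \tag{12}
$$
has an admissible tuple on which
$$
\mathbb E\|\hat x-\tilde x\|^2\ge\frac1{\|z\|^2+\Gamma}-\varepsilon .
$$
If all the ladders coincide, this tuple can be chosen with $G_1=\dots=G_M$.

### B.2 A Technical Lemma

Let $U\in\mathbb R^{d\times m}$ have independent $\mathcal N(0,1/d)$ entries. Consider the following sequential experiment. At step $\ell$, a point $x_\ell$ and a precision $\omega_\ell$ are chosen from the past. Then $a_\ell=U^\top x_\ell$ is revealed, and a vector $\psi_\ell\in\mathbb R^m$ is determined by $a_\ell$ and the past. Finally,
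$$y_\ell=U\psi_\ell+\mathcal N\big(0,I/(d\omega_\ell)\big)$$
is revealed, with fresh noise.

Let $\mathcal F_\ell$ be the history after step $\ell$, including an independent seed. Let $P_\ell$ be the orthogonal projection onto $\operatorname{span}(x_1,\dots,x_\ell)$, and put
$$J_\ell=I+\sum_{s\le\ell}\omega_s\psi_s\psi_s^\top .$$

**Lemma 3 (Posterior Law).** The matrix $P_\ell U$ is $\mathcal F_\ell$-measurable. Given $\mathcal F_\ell$, let $e$ range over an orthonormal basis of the range of $I-P_\ell$. Then the vectors $U^\top e$ are conditionally independent, with laws
$$
\mathcal N\Big(J_\ell^{-1}\sum_{s\le\ell}\omega_s\langle y_s,e\rangle\psi_s,\ \ \frac1dJ_\ell^{-1}\Big).
$$

*Proof.* The means are linear in $e$ and the covariances are equal, so the statement does not depend on the choice of basis. It holds for $\ell=0$. Assume it for $\ell-1$ and condition on $\mathcal F_{\ell-1}$.

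If $x_\ell$ lies in the previous span, then $a_\ell$ is already known. Otherwise, choose the first basis vector $e_1$ along $(I-P_{\ell-1})x_\ell$. Observing $a_\ell$ is then equivalent to observing $U^\top e_1$. By independence, this leaves the joint law of the other vectors $U^\top e$ unchanged. In both cases, $P_\ell U$ and $\psi_\ell$ are now known.

The component $P_\ell y_\ell$ is a known vector plus independent noise, so it carries no further information about $U$. For each remaining basis vector $e$, we observe
$$\langle y_\ell,e\rangle=\langle U^\top e,\psi_\ell\rangle+\mathcal N\big(0,1/(d\omega_\ell)\big),$$
with noises independent across $e$. Bayes' rule therefore preserves independence and Gaussianity. It adds $d\omega_\ell\psi_\ell\psi_\ell^\top$ to the inverse covariance, and $d\omega_\ell\langle y_\ell,e\rangle\psi_\ell$ to the product of the inverse covariance and the mean. This is the claim for $\ell$. ∎

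### B.3 Proof of Proposition 1

For $\gamma\in(0,1)$, replacing $(\theta,c^i_j,z)$ by $(\gamma\theta,\gamma c^i_j,z/\gamma)$ preserves all the hypotheses. Letting $\gamma\uparrow1$, it suffices to treat $\|\theta\|<D$.

Let $\Pi$ be the projection onto the ball of radius $D$ about the origin. Replacing $\hat x$ by $\Pi\hat x$ does not increase the error on any admissible tuple, so we assume $\|\hat x\|\le D$. Write $R=1/(\|z\|^2+\Gamma)$.

**Step 1: a random tuple.** Fix a small $\eta\in(0,1)$, and let $\phi_i$ be the map that Lemma 1 assigns to the $i$-th ladder. With $U$ as in B.2, define
$$
G_i(x)=\rho\,\Pi x+\frac1{1+\eta}\,U\phi_i(U^\top\Pi x).
$$
These maps coincide if the ladders do. Let $\mathcal E$ be the event $\|U^\top U-I\|_{\rm op}\le\eta$. Since $\mathbb E\|U^\top U-I\|_F^2=m(m+1)/d$,
$$
\mathbb P(\mathcal E^c)\le\frac{m(m+1)}{d\eta^2}. \tag{13}
$$

We show that the tuple is admissible on $\mathcal E$. For two points in the ball, let $\Delta x$, $\Delta a=U^\top\Delta x$, $\Delta\phi$ and $\Delta G$ denote the corresponding differences. Lemma 1(a) is equivalent to $2\rho\langle\Delta a,\Delta\phi\rangle+\|\Delta\phi\|^2\le0$. On $\mathcal E$ we have $\|U\|_{\rm op}^2\le1+\eta$, and so
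$$
\|\Delta G\|^2\le\rho^2\|\Delta x\|^2+\frac{2\rho\langle\Delta a,\Delta\phi\rangle+\|\Delta\phi\|^2}{1+\eta}\le\rho^2\|\Delta x\|^2 .
$$
As $\Pi$ is nonexpansive, $G_i$ is $\rho$-Lipschitz on all of $\mathbb R^d$.

Next we locate the fixed point of $G=\sum_i\pi_iG_i$. On $\mathcal E$ we have $\|U\theta\|\le\sqrt{1+\eta}\,\|\theta\|<D$ for small $\eta$, and also $\|U^\top U\theta-\theta\|\le\eta D$. By Lemma 1(a), $\phi_i$ is $2$-Lipschitz. With Lemma 1(c), this gives
$$
\Big\|\frac{\phi_i(U^\top U\theta)}{1+\eta}-c^i_k\Big\|\le\eta\,\big(2D+2k+\|c^i_k\|\big).
$$
Since $\sum_i\pi_ic^i_k=\delta\theta$ and $G$ is a $\rho$-contraction,
$$
\|\tilde x-U\theta\|\le\frac{\|G(U\theta)-U\theta\|}{\delta}\le K\eta,\qquad K=\frac{\sqrt2}{\delta}\Big(2D+2k+\max_i\|c^i_k\|\Big). \tag{14}
$$
Hence $\|\tilde x\|\le D$ on $\mathcal E$ once $\eta$ is small enough, independently of $d$.

**Step 2: the procedure gains at most one direction per round.** Run the procedure on the random tuple, without conditioning on $\mathcal E$. Let $x_\ell$ be the image under $\Pi$ of the $\ell$-th query point, and put
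$$a_\ell=U^\top x_\ell,\qquad\psi_\ell=\frac{\phi_{i_\ell}(a_\ell)}{1+\eta}.$$
The answer to this query is $\rho x_\ell+y_\ell$, with $y_\ell$ as in B.2. Thus the history of that experiment contains everything the procedure sees, and Lemma 3 applies.

For $t\le k$, the space $C_t$ is the same for all ladders. Let $Q_t$ be the orthogonal projection onto $C_t^\perp$. Call a round $t<k$ *good* if $\|Q_ta_\ell\|\le\eta$ for all of its queries. Let $\mathcal G_t$ be the event that rounds $0,\dots,t-1$ are good. We claim that
$$
\mathbb P(\mathcal G_k)\ge1-\frac{D^2Nm}{d\eta^2}. \tag{15}
$$

Let $e_1,\dots,e_N$ be the Gram–Schmidt vectors of $x_1,\dots,x_N$, with $e_\ell=0$ when $x_\ell$ lies in the span of its predecessors. Fix $t<k$ and condition on the history at the start of round $t$. This history determines $\mathcal G_t$ and all the vectors $e_\ell$ of round $t$. These vectors are orthogonal to all points $x_s$ of earlier rounds.

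On $\mathcal G_t$, Lemma 1(b) places every $\psi_s$ of an earlier round in $C_t$. Hence $Q_t\psi_s=0$, and the current matrix $J$ satisfies $Q_tJ^{-1}=Q_t$. By Lemma 3, for each nonzero $e_\ell$ of round $t$, the vector $Q_tU^\top e_\ell$ has conditional law $\mathcal N(0,Q_t/d)$. It follows that
$$
W=\sum_{\ell:\,t_\ell<k}\mathbf 1_{\mathcal G_{t_\ell}}\|Q_{t_\ell}U^\top e_\ell\|^2\qquad\text{satisfies}\qquad\mathbb EW\le\frac{Nm}d .
$$

Suppose that $D^2W\le\eta^2$ and that $\mathcal G_t$ holds for some $t<k$. Let $\ell$ be a query of round $t$. Expand $x_\ell$ in $e_1,\dots,e_\ell$ and apply the Cauchy–Schwarz inequality:
$$
\|Q_ta_\ell\|^2\le D^2\sum_{s\le\ell}\|Q_tU^\top e_s\|^2\le D^2W\le\eta^2 .
$$
The middle inequality uses $C_{t_s}\subseteq C_t$ and $\mathcal G_t\subseteq\mathcal G_{t_s}$. So $\mathcal G_{t+1}$ holds. By induction, $D^2W\le\eta^2$ implies $\mathcal G_k$, and Markov's inequality gives (15).

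**Step 3: the posterior variance.** On $\mathcal G_k$, Lemma 1 shows that $\phi_{i_\ell}(a_\ell)$ lies in the set $Z_{\min(t_\ell,k)}$ of ladder $i_\ell$. By (11),
$$0\le\langle z,\psi_\ell\rangle\le\big\langle z,c^{\,i_\ell}_{\min(t_\ell,k)}\big\rangle .$$
Then (12) gives $z^\top J_Nz\le\|z\|^2+\Gamma$. Since
$$1=\langle z,\theta\rangle^2\le(z^\top J_Nz)(\theta^\top J_N^{-1}\theta),$$
we have $\theta^\top J_N^{-1}\theta\ge R$ on $\mathcal G_k$.

By Lemma 3, given $\mathcal F_N$, the vector $U\theta$ has variance $\theta^\top J_N^{-1}\theta/d$ in each of at least $d-N$ orthogonal directions. The output $\hat x$ is $\mathcal F_N$-measurable. Therefore
$$
\mathbb E\|\hat x-U\theta\|^2\ge\Big(1-\frac Nd\Big)\,\mathbb P(\mathcal G_k)\,R. \tag{16}
$$

**Step 4: conclusion.** We have $\mathbb E\|U\theta\|^4\le3D^4$, and hence $\mathbb E\|\hat x-U\theta\|^4\le32D^4$. The event $\mathcal E^c$ thus contributes at most $D^2\sqrt{32\,\mathbb P(\mathcal E^c)}$ to the left side of (16). By (13) and (15),
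$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat x-U\theta\|^2\big]\ge R-o(1)\qquad(d\to\infty),$$
uniformly over procedures. By (14) and the triangle inequality in $L^2$,
$$
\Big(\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat x-\tilde x\|^2\big]\Big)^{1/2}\ge\sqrt{R-o(1)}-K\eta .
$$
Choose $\eta$ small and then $d$ large, so that the expectation on the left exceeds $R-\varepsilon$. Some realization of $U$ in $\mathcal E$ then gives an admissible tuple with error at least $R-\varepsilon$. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Part (i) follows from (3) and (4) by induction.

For part (ii), let $k=\min(T,k_*)$ and apply Lemma 2 with $v_j=v$. Then $S_j=R_j$ for $j\le k$, and $\kappa_j>0$ for $j<k$ by the definition of $k_*$. Give every client the resulting ladder, and put $z=p/R_k$. Lemma 2 gives (11), and $\langle z,c_k\rangle=\delta$.

On an instance (10) with all $G_i=G$, the server observes $G(x^{(t)})+\mathcal N(0,vI/d)$. It is therefore a procedure with one query of precision $1/v$ per round. By (8), it obeys (12) with
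$$
\Gamma=\frac{v}{R_k^2}\sum_{j<k}\rho^{2(k-1-j)}+\frac{(T-k)\delta^2}{v}.
$$
Since $\|z\|^2=\rho^{2k}D^2/R_k^2$, formula (5) yields
$$
\|z\|^2+\Gamma=\frac1{R_k}+\frac{(T-k)\delta^2}v=\frac1{R_T}.
$$
Proposition 1 completes the proof. ∎

**Corollary 1.** Part (a) follows by solving $R_T\le\varepsilon$ in (5).

For (b), fix an integer $s\ge1$, set $T=k_*+s$, and let $D\to\infty$. We have $\rho^{2k_*}D^2\le R_{k_*}\le v/(\rho\delta)$, so $k_*\to\infty$. Together with (5) and (6), this gives
$$
R_T\ge\frac{v}{\delta(1+s\delta)},\qquad\rho^{2T}D^2\le\frac{\rho^{2s-1}v}{\delta},\qquad\frac v{\delta^2T}\to0 .
$$
The supremum in (b) is therefore at least $\rho^{1-2s}/(1+s\delta)$, which is unbounded in $s$. ∎

## Appendix D. Proof of Theorem 2

A client-level server can run (2), so $\mathfrak R_T^{\rm cl}\le R_T$.

For the lower bounds, multiply the reply of client $i$ in (10) by $\rho/\rho_i$. The server then becomes a procedure that queries each $G_i$ once per round, with precision
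$$
\omega^{(i)}=\frac{\rho_i^2}{\rho^2\sigma_i^2}=\frac{\pi_i}{v\chi_i}.
$$

**Balanced Clients.** Here $\sum_i\omega^{(i)}=1/v$. The ladder, the vector $z$ and the value of $\Gamma$ from Appendix C apply unchanged, and give $\mathfrak R^{\rm cl}_T\ge R_T$.

**General Clients.** We use the identity $\sum_i\omega^{(i)}(\delta\chi_i)^2=\delta^2/v$. First take $k=0$, $\|\theta\|=D$, $c^i_0=\delta\chi_i\theta$ and $z=\theta/D^2$. Proposition 1 gives
$$
\frac1{\mathfrak R^{\rm cl}_T}\le\frac1{D^2}+\frac{T\delta^2}v. \tag{17}
$$

Next let $1\le k\le T$, and apply Lemma 2 with all $v_j=0$. Then $p\perp C_k$ and $\langle p,\theta\rangle=\|p\|^2=\rho^{2k}D^2$. Hence $\theta_0=\theta-p$ is orthogonal to $p$. Define
$$
\theta'=\theta_0+\frac p\chi,\qquad c^i_k=\delta\theta_0+\frac{\delta\chi_i}{\chi}\,p,\qquad z=\frac{\chi p}{\|p\|^2}.
$$
Then $\|\theta'\|\le D$ and $\sum_i\pi_ic^i_k=\delta\theta'$.

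We check that $(\theta';c_0,\dots,c_{k-1},c^i_k)$ is a ladder. Condition (L1) persists, because $c^i_k-c_k$ is a multiple of $p$. For (L2), put $\beta_i=(\rho+\delta\chi_i)/\chi$. For every $j<k$, (7) gives
$$
\|\rho\theta'+c^i_k-c_j\|^2=\|\theta_0-c_j+\beta_ip\|^2=\rho^2D^2+(\beta_i^2-1)\|p\|^2 .
$$
At $j=k$, the corresponding quantity is
$$\rho^2\|\theta'\|^2=\rho^2D^2+(\rho^2/\chi^2-\rho^2)\|p\|^2 .$$
So (L2) follows from
$$
\beta_i^2-\frac{\rho^2}{\chi^2}=\frac{2\rho\delta\chi_i+\delta^2\chi_i^2}{\chi^2}\le2\rho\delta+\delta^2=1-\rho^2 .
$$

Finally, $\langle z,\theta'\rangle=1$, $\langle z,c_j\rangle=0$ for $j<k$, and $\langle z,c^i_k\rangle=\delta\chi_i$. Proposition 1 gives
$$
\frac1{\mathfrak R^{\rm cl}_T}\le\frac{\chi^2}{\rho^{2k}D^2}+\frac{(T-k)\delta^2}v\qquad(1\le k\le T). \tag{18}
$$

**Comparison with $R_{T+L}$.** Let $t=\min(k_*,T+L)$. By (5),
$$
\frac1{R_{T+L}}=\frac1{R_t}+\frac{(T+L-t)\delta^2}v .
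$$
If $t\le L$, this is at least the right side of (17), since $R_t\le D^2$.

If $t>L$, put $k=t-L\in\{1,\dots,T\}$. By (5) and (6),
$$
\rho^{2t}D^2\ge R_t-\frac v{1-\rho^2}\ge\frac\rho{1+\rho}R_t .
$$
The definition of $L$ then gives $\rho^{2k}D^2\ge\chi^2R_t$. Hence $1/R_{T+L}$ is at least the right side of (18).

In both cases, $\mathfrak R^{\rm cl}_T\ge R_{T+L}$. ∎

## Appendix E. Proof of Theorem 3

**Upper Bound.** We have $r\in[\rho,1)$, so $\alpha=(1-r)/\delta\in(0,1]$. The stated batch sizes sum to $n(1-r^T)/\lambda=n$. Iterating (3), with $v/n_t$ in place of $v$, gives
$$
\mathbb E\|x^{(T)}-\tilde x\|^2\le r^{2T}D^2+\alpha^2v\sum_{t<T}\frac{r^{2(T-1-t)}}{n_t}=(1-\lambda)^2D^2+\frac{\lambda^2v}{n\delta^2}.
$$

**Lower Bound.** Use the instances (10) with all $G_i$ equal, and divide the noise covariance by $n_t$ in round $t$. For integer $n_t$, this is exactly the law of the average of $n_t$ runs. The server is then a procedure with one query per round, and its precisions $n_t/v$ sum to at most $n/v$.

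*Case 1: $\lambda=n\delta^2D^2/(v+n\delta^2D^2)$.* The claimed value equals $(D^{-2}+n\delta^2/v)^{-1}$. It follows from Proposition 1 with $k=0$, $\|\theta\|=D$, $c_0=\delta\theta$, $z=\theta/D^2$ and $\Gamma=n\delta^2/v$.

*Case 2: $\lambda=1-\rho^T<n\delta^2D^2/(v+n\delta^2D^2)$.* Put $g=\lambda v/(n\delta)$. The case hypothesis is equivalent to $g<\rho^T\delta D^2$. Take $k=T$ and $v_j=g\rho^{-(T-1-j)}$. Then $v_{j+1}=\rho v_j$, and
$$
\kappa_0=\rho^{1-T}(\rho^T\delta D^2-g)>0,\qquad\kappa_{j+1}=\rho^2\kappa_j .
$$
So Lemma 2 applies. It gives $\langle p,c_j\rangle=g$ for all $j<T$, and
$$
S_T=\rho^{2T}D^2+\frac{g\lambda}\delta=\rho^{2T}D^2+\frac{g^2n}v=(1-\lambda)^2D^2+\frac{\lambda^2v}{n\delta^2}.
$$
With $z=p/S_T$, every allocation of the budget obeys (12) for $\Gamma=g^2n/(vS_T^2)$. Therefore
$$\|z\|^2+\Gamma=\frac{\rho^{2T}D^2+g^2n/v}{S_T^2}=\frac1{S_T},$$
and Proposition 1 gives $\mathfrak R_{T,n}\ge S_T$. ∎
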